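\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cA}{\mathcal A}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\R}{\mathbb R}

\title[Separable effects with an unknown partition or order]{Limits to identification and estimation of separable effects when the covariate partition or order is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under the dismissible component conditions of Stensrud et al.\ (2020), a two-arm trial identifies the separable effects of treatment components on an event that is subject to competing events. The investigator must, however, specify which component acts on each time-varying covariate (the partition) and in which order the covariates of a visit arise. We determine the price of not knowing this. Suppose that the conditions and positivity hold for some partition and order, with $m$ binary components and $p$ real-valued covariates per visit. If only the order is known, the least number of arms that identifies all separable effects is $1+\lceil\log_2(m+1)\rceil$. If neither is known, it is the same for $p\le2$, of order $p\log m/\log p$ for $2\le p\le m$, and $m+1$ for $p\ge m$. The saving in arms is lost over long follow-up. Consider a Gaussian submodel with known order, known hazards, fixed $m$, $K$ visits and $n$ individuals per arm. For an identified treatment outside the affine hull of the arms, the minimax mean squared error for the risk is of order $\min\{1,K/(n\log(eK))\}$. Inside the hull, its supremum over $K$ is asymptotically $\tau/(2\pi)$, where $\tau$ is the prediction variance of a main-effects regression. It follows that, in this submodel, not knowing the partition multiplies the asymptotic worst-case sample size by exactly $(m+1)/2$.
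\end{abstract}

\maketitle

\section{Introduction}

A treatment can change the risk of an event by acting on the event itself or by acting on an event that competes with it. Blood pressure therapy, for instance, may lead to more kidney injuries because it harms the kidneys, or because it keeps patients alive. Separable effects distinguish these explanations by splitting the treatment into components and asking what would happen if the components were given different values \cite{RR,S19}.

Stensrud et al.\ \cite{S20} identified these effects from a two-arm trial when treatment also affects time-varying common causes of the two events. Their g-formula takes the conditional law of each variable from one of the two arms. To write it down, the investigator must assign each covariate to a component, and must order the covariates that are measured at the same visit. Neither choice can be checked in the two-arm trial. The same two inputs are required for their three-way decomposition and for the extension to sustained treatments \cite{GP}. Yet it may be much easier to argue that each covariate responds directly to a single component than to say which one, or to say whether kidney function changes before blood pressure. We ask how many arms, and how many individuals, can replace this knowledge.

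A sufficient condition is available. Bravo-Hermsdorff et al.\ \cite[Theorem 3.2]{BH} recover the density under an unassigned treatment as a product of powers of the observed densities. In our setting their condition says that the treatment lies in the affine hull of the assigned arms, and they show that it is essentially necessary among formulas of that form. Von K\"ugelgen et al.\ \cite{vK} extrapolate to the same hull in a latent Gaussian shift model. These results do not limit methods that use the sequential structure of the data. Indeed, the g-formula of \cite{S20} reaches beyond the hull, and logarithmically many experiments can suffice to learn causal graphs or latent variables \cite{EGS,LJA,Log}.

We give lower bounds that apply to every method, and show when they are attained. Under the dismissible component conditions and positivity, with real-valued covariates, identification is governed by the affine equations in few components that the arms satisfy. With a known order, only equations in two components matter. With an unknown order and at least as many covariates per visit as components, nothing beyond the affine hull is identified. In between, our necessary and sufficient conditions differ by at most one component, which determines the number of arms up to a constant factor. We then show that identification beyond the hull has no uniform statistical counterpart when the partition is unknown. In a Gaussian submodel with known order and hazards, we find the minimax rate outside the hull and the exact asymptotic constant inside it.

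Sections \ref{sec:data} and \ref{sec:cond} introduce the data and the assumptions. Section \ref{sec:id} treats identification and the number of arms, and Section \ref{sec:est} treats estimation. Section \ref{sec:ex} returns to the blood pressure example, and Section \ref{sec:disc} discusses what remains open. Proofs are in Appendices \ref{app:id}--\ref{app:est}. Appendix \ref{app:d} allows a covariate to respond to several components.

\section{Observed data structure}\label{sec:data}

Let a treatment $a=(a_1,\dots,a_m)\in\{0,1\}^m$ have $m\ge2$ components. We write $a_Y=a_1$ and $a_D=a_2$ for the components that act on the event of interest and on the competing event. The two levels of the original treatment are $(0,\dots,0)$ and $(1,\dots,1)$. The decompositions in \cite{S20} have $m=2$ and $m=3$.

For $K\ge1$, the record of an individual is
\[
(L_0,D_1,Y_1,L_1,\dots,D_K,Y_K,L_K,D_{K+1},Y_{K+1}),
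\]
and it stops changing at the first event. Here $Y_k$ and $D_k$ indicate the event of interest and the competing event by interval $k$, $L_0$ holds baseline covariates, and $L_k=(L_{k,1},\dots,L_{k,p})\in\R^p$ holds the covariates of visit $k$. Overbars denote histories. Let $P_a$ be the law of the record under assignment to $a$, and let
\[
\psi(a)=P_a(Y_{K+1}=1)
\]
be the risk. A \emph{separable effect} is a contrast $\psi(a)-\psi(a')$ between treatments that differ in one component.

A \emph{design} is a nonempty set $\cA\subseteq\{0,1\}^m$ of arms. Individuals are randomized to these arms, so we observe independent samples from $P_a$, $a\in\cA$. The risks in these arms are identified, and therefore all separable effects are identified if and only if all $2^m$ risks are. We leave out censoring. Under the censoring conditions of \cite{S20}, the uncensored law in each assigned arm is identified, and our identification results apply to that law.

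\section{Dismissible component conditions with an unknown partition and order}\label{sec:cond}

We call a family $(P_a)_{a\in\{0,1\}^m}$ a \emph{system} if it satisfies the following conditions.

\begin{enumerate}
\item[1.] Dismissible component conditions for the events. The law of $L_0$ does not depend on $a$. Given an event-free history $\bar L_k$, the hazard of $D_{k+1}$ depends on $a$ only through $a_D$. Given also $D_{k+1}=0$, the hazard of $Y_{k+1}$ depends on $a$ only through $a_Y$.

\item[2.] Dismissible component conditions for the covariates. For each visit $k\ge1$ there are a \emph{partition} $c_k:\{1,\dots,p\}\to\{1,\dots,m\}$ and a total \emph{order} $\prec_k$ of the covariates such that the density of $L_k$ among event-free individuals is
\begin{equation}\label{eq:dcc}
f_a(l_k\mid\bar l_{k-1})=\prod_{i=1}^p f_{k,i}\bigl(l_{k,i}\mid (l_{k,h})_{h\prec_k i},\ \bar l_{k-1},\ a_{c_k(i)}\bigr).
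\end{equation}

\item[3.] Positivity. Each factor in \eqref{eq:dcc} is a strictly positive probability density in $l_{k,i}$, and every hazard other than that of $Y_{K+1}$ is less than one.
\end{enumerate}

For $m=2$, conditions 1 and 2 are those of \cite{S20} when the covariates assigned to $a_D$ come first. If the partition and the order are known, every factor can be read from one of the two original arms, which gives the g-formula.

We instead consider the class of all systems that are compatible with what is known. The risk $\psi(a^*)$ is \emph{identified} if any two systems in the class that have the same $P_a$ for all $a\in\cA$ have the same $\psi(a^*)$. Like the proof of the g-formula in \cite{S20}, our results use the conditions themselves and do not assume faithfulness to a graph.

\section{Identification of separable effects}\label{sec:id}

\subsection{Affine equations satisfied by the arms}
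An affine function $\phi(a)=w_0+\sum_{j=1}^m w_ja_j$ \emph{involves} the components $j\ge1$ for which $w_j\ne0$. Define
\[
\cl_s(\cA)=\left\{a^*\in\{0,1\}^m:\ \begin{array}{l}\phi(a^*)=0\text{ for every affine }\phi\text{ that involves}\\ \text{at most }s\text{ components and vanishes on }\cA\end{array}\right\}.
\]
These sets shrink as $s$ grows. The set $\cl_1(\cA)$ contains the treatments in which the level of each component occurs in some arm. For $s\ge m$ we obtain $\aff(\cA)$, the set of treatments in the affine hull of the arms. For the two original arms, $\cl_1(\cA)$ contains every treatment, whereas $\cl_2(\cA)=\cA$.

\begin{theorem}\label{thm:id}
Suppose that conditions 1--3 hold, with real-valued covariates.
\begin{enumerate}
\item[(i)] If the order is known and the partition is not, then $\psi(a^*)$ is identified if and only if $a^*\in\cl_2(\cA)$.
\item[(ii)] If neither is known, then $\psi(a^*)$ is identified if $a^*\in\cl_{p+1}(\cA)$, and only if $a^*\in\cl_{\max(p,2)}(\cA)$. The latter condition is also sufficient when $p\le2$ or $p\ge m$.
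\item[(iii)] If the partition is known and the order is not, and at some visit every component is assigned a covariate, then $\psi(a^*)$ is identified if and only if $a^*\in\aff(\cA)$.
\end{enumerate}
When a necessary condition above fails, there are, for every $\varepsilon>0$, two systems in the class that agree on $\cA$ and have $\psi(a^*)<\varepsilon$ and $\psi(a^*)>1-\varepsilon$, respectively.
\end{theorem}

The sufficient conditions also hold for discrete covariates. The necessary conditions are proved with linear Gaussian covariates. For any affine equation in at most $p$ components, we construct two systems with the same partition and opposite orders whose laws coincide exactly where the equation holds. Excluding a null set of coefficients from these examples would not restore uniformly consistent estimation, because the laws and the risks depend continuously on the coefficients.

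\subsection{The number of arms}

\begin{corollary}\label{cor:arms}
Under the assumptions of Theorem \ref{thm:id}, the least number of arms that identifies all separable effects is as follows. The order of magnitude holds with absolute constants.
\begin{center}
\begin{tabular}{lll}
\hline
What is known & Restriction & Number of arms\\
\hline
partition and order & none & $2$\\
order only & none & $1+\lceil\log_2(m+1)\rceil$\\
neither & $p\le2$ & $1+\lceil\log_2(m+1)\rceil$\\
neither & $2\le p\le m$ & $\asymp p\log m/\log p$\\
neither & $p\ge m$ & $m+1$\\
partition only & as in Theorem \ref{thm:id}(iii) & $m+1$\\
\hline
\end{tabular}
\end{center}
\end{corollary}

The first row is the conclusion of \cite{S20}. The other rows show that, with many components, the order can be worth far more than the partition. With 15 components and 15 covariates per visit, one assigned to each component, five arms make up for an unknown partition. Sixteen are needed to make up for an unknown order.

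\section{Estimation of separable effects}\label{sec:est}

Theorem \ref{thm:id}(i) holds for any number of visits. It works by matching each covariate to a component, which becomes impossible in a finite sample when there are many small effects. To measure the consequences we use the following submodel.

There is no baseline covariate, $p=1$, and no event occurs before interval $K+1$. Under $P_a$, the covariates are independent with
\begin{equation}\label{eq:sub}
L_k\sim N(\mu_k(a),1),\qquad \mu_k(a)=\alpha_k+\beta_k\,a_{c_k},\qquad k=1,\dots,K.
\end{equation}
The real numbers $\alpha_k,\beta_k$ and the components $c_k$ are unknown. The order is known, and so are the hazards in the last interval. Let $h(\bar l_K)\in[0,1]$ be the resulting probability of the event of interest under $a^*$. With $n_a\ge1$ individuals in arm $a\in\cA$, the minimax mean squared error is
\[
r_K(a^*)=\sup_h\ \inf_{\hat\psi}\ \sup_{\alpha,\beta,c}\ E\{\hat\psi-\psi(a^*)\}^2 .
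\]
The constant estimator $1/2$ gives $r_K(a^*)\le1/4$. Lower bounds on $r_K$ apply to every model that contains this submodel. Our upper bounds concern the submodel only. Put
\begin{equation}\label{eq:tau}
\tau=\tau(a^*)=\min\Bigl\{\sum_{a\in\cA}\frac{\lambda_a^2}{n_a}:\ \sum_{a\in\cA}\lambda_a=1,\ \sum_{a\in\cA}\lambda_a\,a=a^*\Bigr\},
\end{equation}
with $\tau=\infty$ outside $\aff(\cA)$. This is the variance of the least squares prediction at $a^*$ in a regression on main effects with unit error variance.

\begin{theorem}\label{thm:est}
Consider submodel \eqref{eq:sub}.
\begin{enumerate}
\item[(i)] If $a^*\in\aff(\cA)$, then
\[
\frac{\tau}{2\pi(1+\sqrt\tau)^2}\le\liminf_{K\to\infty}r_K(a^*)\le\sup_Kr_K(a^*)\le\frac{\tau}{2\pi}+\frac{\tau^2}{4}.
\]
\item[(ii)] If $a^*\notin\aff(\cA)$, then $r_K(a^*)\to1/4$ as $K\to\infty$, for any fixed sample sizes.
\item[(iii)] If $a^*\in\cl_2(\cA)\setminus\aff(\cA)$ and each arm has $n$ individuals, then for all $K,n\ge1$,
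\[
r_K(a^*)\asymp\min\Bigl\{1,\frac{K}{n\log(eK)}\Bigr\},
\]
with constants that depend only on $m$.
\item[(iv)] If $a^*\notin\cl_2(\cA)$, then $r_K(a^*)=1/4$ for every $K$.
\end{enumerate}
\end{theorem}

The affine hull thus appears for a second reason, this time with a known order. Outside it, no estimator improves on a blind guess uniformly over the length of follow-up, even if the risk is identified. This is not a loss of overlap between the arms. The proof of (ii) keeps the error away from zero while the Mahalanobis distances between arms stay bounded in $K$. Inside the hull, the error is asymptotically that of a main-effects regression, up to the factor $1/(2\pi)$, although $\psi(a)$ may contain interactions of every order.

\begin{corollary}\label{cor:price}
In submodel \eqref{eq:sub}, fix $m$ and let the total sample size $N$ tend to infinity. Minimizing over designs and allocations gives
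\[
\min\ \max_{a^*}\ \sup_K\ r_K(a^*)\sim\frac{m+1}{2\pi N}.
\]
If the partition is known, the corresponding quantity is asymptotic to $2/(2\pi N)$, and the two original arms attain this value.
\end{corollary}

In this submodel, knowledge of the partition is therefore worth a factor $(m+1)/2$ in sample size, even when the investigator is free to assign all $2^m$ treatments.

\section{Example: blood pressure therapy and acute kidney injury}\label{sec:ex}

The following example is hypothetical. Let $m=2$, and suppose that one visit records a kidney marker $M$, known to respond to $a_Y$, and blood pressure $B$, known to respond to $a_D$. Let $X_1\sim N(ta_Y,2/3)$ and $X_2\sim N(-ta_D,1/3)$ be independent, and consider two systems:
\begin{align*}
\text{marker first:}&\quad M=\tfrac34X_1,\quad B=X_1-\tfrac12X_2;\\
\text{pressure first:}&\quad B=-\tfrac32X_2,\quad M=-\tfrac14X_1-X_2.
\end{align*}
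In both, let kidney injury occur with probability $\Phi(4M-2B)$, where $\Phi$ is the standard normal distribution function. The systems have the same law in the two original arms. Their risks are $\Phi\{t(a_Y-a_D)/\sqrt2\}$ and $\Phi\{-t(a_Y-a_D)/\sqrt2\}$. For large $t$, removing $A_Y$ from the intensive therapy prevents almost all injuries in the first system and makes injury almost certain in the second. By Theorem \ref{thm:id}, either of the two possible third arms removes the need to know both the order and the partition.

For a three-way decomposition with known order, the arms $(1,0,0)$, $(0,1,0)$ and $(0,0,1)$ identify all eight risks. Their affine hull contains no other treatment. In submodel \eqref{eq:sub}, uniformly consistent estimation of any of the other five risks therefore requires $n\log(eK)/K\to\infty$. Adding the arm $(1,1,1)$ gives $\tau=1/n$ for all eight treatments, and removes the dependence on $K$.

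\section{Discussion}\label{sec:disc}

The partition and the order in \cite{S20} cannot be dropped in a two-arm trial. They can be replaced by further arms, and $m+1$ affinely independent arms always suffice under conditions 1--3. Smaller designs may identify all separable effects, but only with some knowledge of the order or with few covariates per visit. If the partition is unknown, none of them permits consistent estimation uniformly over the length of follow-up.

Three questions remain open here. For $3\le p<m$, with neither input known, we have not decided whether $a^*\in\cl_p(\cA)$ is always sufficient. We have not determined the number of arms when the covariates are restricted to a small finite set. Finally, the upper bounds in Section \ref{sec:est} use Gaussian covariates and known hazards, and larger models may have slower rates.

\appendix

\section{Proof of identifiability}\label{app:id}

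Let two systems agree on $\cA$, and mark the second by primes. By positivity, the laws of event-free histories have the same null sets in all arms of both systems. The hazards and the densities \eqref{eq:dcc} in the arms of $\cA$ therefore agree at almost every history. It suffices to show that they also agree under $a^*$.

Each sufficient condition in Theorem \ref{thm:id} implies $a^*\in\cl_1(\cA)$. Since a hazard depends on a single component, the hazards agree under $a^*$. Now fix a visit and a history, and drop them from the notation. We identify functions of $l$ that are equal almost everywhere. We will use that a vector-valued affine function of at most $s$ components that vanishes on $\cA$ also vanishes on $\cl_s(\cA)$. This follows by applying linear functionals.

Let $b_i(l)$ be the logarithm of the ratio of the $i$th factor of \eqref{eq:dcc} at levels $1$ and $0$ of its component. Call $j$ \emph{active} if $b_i\ne0$ for some $i$ with $c(i)=j$. The set $S$ of active components has at most $p$ elements, and
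\begin{equation}\label{eq:aff}
\log f_a=g_0+\sum_{j\in S}a_jg_j,\qquad g_j=\sum_{i:\,c(i)=j}b_i .
\end{equation}

\begin{lemma}\label{lem:ind}
The functions $g_j$, $j\in S$, are linearly independent.
\end{lemma}
\begin{proof}
Suppose that $\sum_{j\in S}t_jg_j=0$ with some $t_j\ne0$, and put $t_j=0$ outside $S$. Let $i$ be the last covariate in the order with $t_{c(i)}b_i\ne0$. Then $b_i$ is a linear combination of functions of earlier covariates, so it does not depend on $l_i$. But $b_i$ is the log ratio of two probability densities in $l_i$. Hence $b_i=0$, a contradiction.
\end{proof}

The next step is analogous to the use of rank in joint sparse recovery \cite{DE}. It lets us use equations in $p+1$ components in place of $2p$.

\begin{lemma}\label{lem:rank}
For each $i\in S'$ there is an affine function $\xi_i$ of the components in $S$ such that $a_i=\xi_i(a)$ on $\cA$. If $a^*\in\cl_{|S|+1}(\cA)$, then $f_{a^*}=f'_{a^*}$.
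\end{lemma}
\begin{proof}
For $a\in\cA$ we have
\begin{equation}\label{eq:two}
g_0+\sum_{j\in S}a_jg_j=g_0'+\sum_{i\in S'}a_ig_i'.
\end{equation}
By Lemma \ref{lem:ind}, for each $i\in S'$ there is a linear functional $\ell_i$ on the span of the functions in \eqref{eq:two} that equals one at $g_i'$ and zero at the other $g'_{i'}$, $i'\in S'$. Applying it gives
\[
a_i=\xi_i(a):=\ell_i(g_0-g_0')+\sum_{j\in S}a_j\ell_i(g_j),\qquad a\in\cA .
\]
This equation involves at most $|S|+1$ components, so it holds at $a^*$. Replace each $a_i$ on the right of \eqref{eq:two} by $\xi_i(a)$. The resulting affine equation involves only the components in $S$ and holds on $\cA$, so it too holds at $a^*$. Together these facts give \eqref{eq:two} at $a^*$.
\end{proof}

\begin{lemma}\label{lem:p2}
If $p=2$ and $a^*\in\cl_2(\cA)$, then $f_{a^*}=f'_{a^*}$.
\end{lemma}
\begin{proof}
Call two components \emph{aliased} if they are equal throughout $\cA$ or complementary throughout $\cA$. The same relation then holds at $a^*$. A component that is constant on $\cA$ also has the same value at $a^*$. In both factorizations, replace constant components by their values, and express the others through one fixed representative of each alias class. This preserves the form \eqref{eq:dcc} and the densities on $\cA\cup\{a^*\}$. We may thus assume that the components in $S\cup S'$ are nonconstant and pairwise unaliased. Any two of them then take at least three pairs of values on $\cA$.

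If $|S|\le1$ or $|S'|\le1$, apply Lemma \ref{lem:rank}, exchanging the systems if needed. If $S=S'$, then \eqref{eq:two} involves at most two components and holds at $a^*$. We show that the remaining case, $|S|=|S'|=2$ with $S\ne S'$, is impossible.

Take $i\in S'\setminus S$. The function $\xi_i$ involves both components of $S$, since otherwise $i$ would be constant or aliased with one of them. So $\xi_i$ takes at least three values on the square $\{0,1\}^S$. As $a_i$ is binary, the arms occupy exactly three corners of this square. Distinct corners have distinct densities by Lemma \ref{lem:ind}. The arms therefore have exactly three densities $q_1,q_2,q_3$, which also occupy three corners of $\{0,1\}^{S'}$.

Let $q_1$ be at the corner of the first square that is adjacent to the other two. If it had the same position in the second square, each component of $S'$ would be aliased with one of $S$. So we may suppose that $q_2$ has that position in the second square. By \eqref{eq:aff}, the two fourth corners have densities $q_2q_3/q_1$ and $q_1q_3/q_2$. Thus
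\[
\int q_3\Bigl(\frac{q_2}{q_1}+\frac{q_1}{q_2}-2\Bigr)=0,
\]
which forces $q_1=q_2$, a contradiction.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:id}]
For (i), the two systems have the same order. In the arms of $\cA$ they therefore have the same conditional density of each covariate given its predecessors. The difference between these conditional densities is an affine function of at most two components, so it vanishes on $\cl_2(\cA)$.

For (ii), use Lemma \ref{lem:rank} with $|S|\le p$, and Lemma \ref{lem:p2} when $p=2$. For $p=1$ or $p\ge m$, the sets $\cl_{p+1}(\cA)$ and $\cl_{\max(p,2)}(\cA)$ coincide.

For (iii), if $a^*=\sum\lambda_aa$ with $\sum\lambda_a=1$, then \eqref{eq:aff} gives $f_{a^*}=\prod_{a\in\cA}f_a^{\lambda_a}$. This is the product formula of \cite{BH}.
\end{proof}

\section{Proof of non-identifiability and of the number of arms}\label{app:non}

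In the constructions below, all covariates that are not mentioned are independent standard normal variables, and all hazards other than that of $Y_{K+1}$ are zero. A constant hazard of the competing event in the last interval would merely multiply all risks by a common factor.

\begin{lemma}\label{lem:rev}
Let $s\ge1$, let $\theta_1,\dots,\theta_s$ be real functions of $a$, and put $\phi=\sum_i\theta_i$. There are Gaussian vectors $L^+,L^-\in\R^s$ with positive densities, and a linear function $\ell$, with the following properties.
\begin{enumerate}
\item[(a)] The law of $L_i^+$ given $L_1^+,\dots,L_{i-1}^+$, and the law of $L_i^-$ given $L_{i+1}^-,\dots,L_s^-$, depend on $a$ only through $\theta_i(a)$.
\item[(b)] If $\phi(a)=0$, then $L^+$ and $L^-$ have the same law under $a$.
\item[(c)] Under $a$, $\ell(L^\pm)\sim N(\pm\phi(a),1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $v_i=2/(2s-1)$ for $i<s$ and $v_s=1/(2s-1)$. The partial sums $V_i=v_1+\dots+v_i$, with $V_0=0$, satisfy $V_s=1$ and never equal $1/2$. Hence $\rho_i=(1/2-V_{i-1})/v_i$ is neither $0$ nor $1$. Let $X_i\sim N(\theta_i(a),v_i)$ be independent, and define
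\[
L_i^+=\rho_iX_i+\sum_{h<i}X_h,\qquad L_i^-=(\rho_i-1)X_i-\sum_{h>i}X_h .
\]
Both maps are triangular and invertible, and neither depends on $a$. This proves (a).

Write $L^+=HX$ and $T=\sum_iX_i\sim N(\phi(a),1)$. Every entry of $Hv$ equals $1/2$, and $L_i^-=L_i^+-T$. Therefore $L^-=H(X-2Tv)$. Since $\operatorname{Cov}(X,T)=v$ and $\operatorname{Var}T=1$, the vector $X-2Tv$ has the same covariance matrix as $X$. Its mean is $\theta(a)-2\phi(a)v$, which proves (b). For (c), let $\ell(l)$ be the sum of the entries of $H^{-1}l$. Then $\ell(L^+)=T$ and $\ell(L^-)=T-2T=-T$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{thm:id}]
Suppose first that $a^*\notin\cl_2(\cA)$. For any $t>0$, there is then a function $\theta_1(a_j)+\theta_2(a_{j'})$ that vanishes on $\cA$ and has $\theta_1(a_j^*)=\theta_2(a^*_{j'})=t$. Give one covariate the law $N(\theta_1(a_j),1)$ in the first system and $N(-\theta_2(a_{j'}),1)$ in the second. Let the event of interest occur when this covariate is positive. The systems agree on $\cA$ and are compatible with any order. Their risks under $a^*$ are $\Phi(t)$ and $\Phi(-t)$. Letting $t$ grow proves necessity in (i), and in (ii) for $p\le2$.

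Next, let $\phi$ be affine, vanish on $\cA$, involve the components $j_1,\dots,j_s$, and have $\phi(a^*)=t$. Write $\phi=\sum_i\theta_i(a_{j_i})$. In (ii) we have $s\le p$, and we choose any $s$ covariates of one visit. In (iii) we choose, at the stated visit, one covariate assigned to each $j_i$. Let these covariates be $L^+$ in the first system and $L^-$ in the second. In both, let the hazard of $Y_{K+1}$ be $\Phi(\ell(L))$. By Lemma \ref{lem:rev}, these are systems with a common partition that agree on $\cA$. Their risks under $a^*$ are $\Phi(\pm t/\sqrt2)$, and $t$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:arms}]
In the first row, the two original arms suffice, and one arm cannot show both levels of $a_Y$. For the other rows, write the design as a binary matrix with $R$ rows and $m$ columns. For $s\le m$, we have $\cl_s(\cA)=\{0,1\}^m$ if and only if any $s$ columns, together with the column of ones, are linearly independent.

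For $s=m$, this requires $R\ge m+1$, and the zero vector and the unit vectors attain the bound. For $s=2$, it means that the columns are nonconstant and that no two are equal or complementary. There are $2^{R-1}-1$ complementary pairs of nonconstant columns, so the least $R$ is $1+\lceil\log_2(m+1)\rceil$. This is the usual count for separating systems, also used in \cite{Log}.

Let $2\le p\le m$ and $t=\lfloor p/2\rfloor$. The necessary condition gives $R\ge p$. It also shows that different sets of $t$ columns have different sums, so $\binom mt\le(t+1)^R$. Since $p/3\le t\le p-1$, we get $R\ge p\log(m/p)/(3\log p)$. The two bounds together give $4R\ge p\log m/\log p$.

For the upper bound we use a theorem of Bshouty and Mazzawi \cite{BM}. For $2\le s\le m$, there is a binary matrix with $m$ columns and $O(s+s\log(m/s)/\log s)$ rows in which any $s$ columns are linearly independent over $\R$. Take $s=\min(p+1,m)$, and add a row of zeros so that the columns are also independent of the column of ones.
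\end{proof}

\section{Proof of the minimax bounds}\label{app:est}

Because the hazards are known, the sample means $\bar L_{k,a}\sim N(\mu_k(a),1/n_a)$ are sufficient. They are independent over $k$ and $a$. Write $\mu^*=(\mu_k(a^*))_k$, let $W$ be a standard normal vector in $\R^K$, and put $\Psi(x)=E\,h(x+W)$. Then $\psi(a^*)=\Psi(\mu^*)$. Since $0\le h\le1$,
\begin{equation}\label{eq:grad}
|\nabla\Psi(x)|=|E\{h(x+W)W\}|\le E\max(W_1,0)=(2\pi)^{-1/2}.
\end{equation}
We may restrict attention to estimators with values in $[0,1]$. Part (iv) of Theorem \ref{thm:est} follows from the first construction in the proof of necessity, which lies in the submodel.

\subsection{The upper bound in part (i)}\label{app:up}
The bound is trivial if $\tau>1$. Otherwise, take $\lambda$ attaining \eqref{eq:tau} and put $\hat\mu_k=\sum_a\lambda_a\bar L_{k,a}$. Each $\mu_k$ is affine, so $\hat\mu\sim N(\mu^*,\tau I)$. The classical estimator
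\[
\hat\psi=E\{h(\hat\mu+\sqrt{1-\tau}\,W)\mid\hat\mu\},
\]
with $W$ independent of the data, is unbiased. Let $e_q$ be the squared norm of the part of degree $q$ in the Hermite expansion of $h(\mu^*+\cdot)$. Mehler's formula gives $\operatorname{Var}\hat\psi=\sum_{q\ge1}\tau^qe_q$. By \eqref{eq:grad}, $e_1\le1/(2\pi)$, and $\sum_{q\ge1}e_q\le1/4$ because $h$ takes values in $[0,1]$. Hence $\operatorname{Var}\hat\psi\le\tau/(2\pi)+\tau^2/4$.

\subsection{The lower bounds in parts (i) and (ii)}
There is an affine function $\phi$ with
\[
\phi(a^*)=1,\qquad\sum_{a\in\cA}n_a\phi(a)^2=1/\tau .
\]
If $\tau=\infty$, this follows from the definition of $\aff(\cA)$. Otherwise put $x(a)=(1,a)$ and $\Sigma=\sum_an_ax(a)x(a)^\top$, with pseudoinverse $\Sigma^+$. Then $\tau=x(a^*)^\top\Sigma^+x(a^*)$, and we take $\phi(a)=x(a)^\top\Sigma^+x(a^*)/\tau$.

Write $\phi=m^{-1}\sum_j\phi_j$, where $\phi_j$ depends only on $a_j$. For $t\in\R$, draw $c_1,\dots,c_K$ independently and uniformly from $\{1,\dots,m\}$, and set
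\[
\mu_k(a)=tK^{-1/2}\phi_{c_k}(a),\qquad h(\bar l_K)=I\Bigl(\sum_kl_k>0\Bigr).
\]
For fixed $t$, the distances $|\mu(a)-\mu(a')|$ are bounded in $K$. By the law of large numbers,
\[
\psi(a^*)=\Phi\Bigl(tK^{-1}\sum_k\phi_{c_k}(a^*)\Bigr)\longrightarrow\Phi(t)
\]
in probability.

Put $b_j=(\sqrt{n_a}\,\phi_j(a))_{a\in\cA}$ and $b=m^{-1}\sum_jb_j$, so that $|b|^2=1/\tau$. Given $t$, the vectors $U_k=(\sqrt{n_a}\,\bar L_{k,a})_{a\in\cA}$ are independent with law $m^{-1}\sum_jN(tK^{-1/2}b_j,I)$. The $\chi^2$ divergence of this law from $N(tK^{-1/2}b,I)$ is
\[
m^{-2}\sum_{j,j'}\exp\{t^2\langle b_j-b,b_{j'}-b\rangle/K\}-1=O(K^{-2}),
\]
because the linear term sums to zero. The total variation distance between the two $K$-fold product laws therefore tends to zero. In the Gaussian product law, $\tau K^{-1/2}\sum_k\langle b,U_k\rangle\sim N(t,\tau)$ is sufficient for $t$. If $\tau=\infty$, that law does not depend on $t$.

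Replacing the mixture by the Gaussian law, and $\psi(a^*)$ by $\Phi(t)$, changes the mean squared error of any estimator by at most the total variation distance plus $2E|\psi(a^*)-\Phi(t)|$. Integrate over any prior for $t$ and apply dominated convergence. It follows that $\liminf_Kr_K(a^*)$ is at least the Bayes error for estimating $\Phi(t)$ from one $N(t,\tau)$ observation, or from no observation if $\tau=\infty$.

For $\tau=\infty$, the uniform prior on $\{-t,t\}$ gives $\{\Phi(t)-1/2\}^2$, and letting $t\to\infty$ proves (ii). For $\tau<\infty$, use the prior $N(0,\sigma^2)$. The van Trees inequality \cite{GL} bounds the Bayes error from below by
\begin{equation}\label{eq:vt}
\frac{\{E\,\Phi'(t)\}^2}{\tau^{-1}+\sigma^{-2}}=\frac{1}{2\pi(1+\sigma^2)(\tau^{-1}+\sigma^{-2})}.
\end{equation}
Taking $\sigma^2=\sqrt\tau$ proves the lower bound in (i).

\subsection{The lower bound in part (iii)}
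We use priors with matching moments, as in \cite{LNS,CL}. Here an equation satisfied by the arms cancels the first moment, and polynomial approximation cancels the others. Let $R=|\cA|$. From now on, $c$ and $C$ denote positive constants that depend only on $\cA$ and $a^*$. For given $m$ there are finitely many such pairs.

Put $a_0\equiv1$. Since $a^*\notin\aff(\cA)$, there are $w_0,\dots,w_m$ with $\sum_j|w_j|=1$ such that $\sum_jw_ja_j$ vanishes on $\cA$ and equals some $\gamma>0$ at $a^*$. Let $d=\lceil2\log(4K)\rceil$.

Bernstein's inequality states that $|Q'(0)|\le d\max_{[-1,1]}|Q|$ for polynomials $Q$ of degree at most $d$. So the uniform distance on $[-1,1]$ from the function $x$ to the span of $1,x^2,\dots,x^d$ is at least $1/d$. By the Hahn--Banach and Riesz theorems, a signed measure of total mass one in absolute value annihilates this span and integrates $x$ to at least $1/d$. Twice its positive and negative parts are probability measures $\nu_+,\nu_-$. Their moments of orders $2,\dots,d$ agree, and the mean of $\nu_+$ exceeds that of $\nu_-$ by at least $2/d$.

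Let $\eta^2=d/(e^2Rn)$. Define priors $\Pi_\pm$ independently over $k$ as follows. Draw $J\in\{0,\dots,m\}$ with probability $|w_J|$, draw $\theta$ from $\nu_{\pm\operatorname{sign}(w_J)}$, and set $\mu_k(a)=\eta\theta a_J$. The mean $y=(\sqrt n\,\mu_k(a))_{a\in\cA}$ of $U_k$ satisfies $|y|^2\le d/e^2$. With $z_j=(a_j)_{a\in\cA}$,
\[
E_+y^{\otimes q}-E_-y^{\otimes q}=(\sqrt n\,\eta)^q\int\theta^q\,d(\nu_+-\nu_-)\ \sum_jw_jz_j^{\otimes q}.
\]
The integral vanishes for $q=0,2,\dots,d$, and the sum vanishes for $q=1$. Let $u_\pm$ be the marginal densities of $U_k$, and let $u_0$ be the standard normal density on $\R^R$. The identity $\int u_0(\cdot-y)u_0(\cdot-y')/u_0=e^{\langle y,y'\rangle}$ and the bound $q!\ge(q/e)^q$ give
\[
\int\frac{(u_+-u_-)^2}{u_0}=\sum_{q>d}\frac{\|E_+y^{\otimes q}-E_-y^{\otimes q}\|^2}{q!}\le4\sum_{q>d}e^{-q}\le4e^{-d}.
\]
By Cauchy--Schwarz, the total variation distance for one visit is at most $e^{-d/2}$. For all $K$ visits it is at most $1/4$.

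The two prior means of $\mu_k(a^*)$ have the form $\bar\mu\pm\Delta$ with $\Delta\ge\gamma\eta/d$. Take $h(\bar l_K)=I(\sum_kl_k>K\bar\mu)$. Then $\psi(a^*)=\Phi(\zeta)$, where $\zeta=K^{-1/2}\sum_k\{\mu_k(a^*)-\bar\mu\}$ has mean $\pm\sqrt K\Delta$ and variance at most $\eta^2$. Chebyshev's inequality gives
\[
\Pi_\pm\bigl(\pm\zeta<\sqrt K\Delta/2\bigr)\le\frac{4d^2}{\gamma^2K}\le\frac18
\]
for $K$ at least some constant $K_0$. The test that compares an estimator with $1/2$ has error probabilities summing to at least $3/4$. Hence the probabilities of an estimation error of at least $\Phi(\sqrt K\Delta/2)-1/2$ sum to at least $1/2$ over the two priors. Therefore
\[
r_K(a^*)\ge\tfrac14\{\Phi(\sqrt K\Delta/2)-\tfrac12\}^2\ge c\min\{1,K/(nd)\}.
\]

For $K<K_0$, compare the two systems with $\mu_1\equiv\pm(4Rn)^{-1/2}$ and all other means zero, using $h=I(l_1>0)$. The laws of the data are at total variation distance $2\Phi(1/2)-1<1$, and the risks differ by at least $cn^{-1/2}$. So $r_K(a^*)\ge c/n$, as required.

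\subsection{The upper bound in part (iii)}
We may assume that $K/(n\log(eK))$ is below a small constant, since otherwise the constant estimator suffices.

Let $\mu$ and $\mu'$ be functions of $a$ that each depend on one component. Their difference is affine and involves at most two components. Since $a^*\in\cl_2(\cA)$, the values of these two components at $a^*$ are an affine combination of their values in the arms. It follows that $|\mu(a^*)-\mu'(a^*)|\le C|(\mu(a)-\mu'(a))_{a\in\cA}|$. By the Lipschitz extension theorem, there is a $C$-Lipschitz function $F:\R^R\to\R$ with $\mu_k(a^*)=F((\mu_k(a))_{a\in\cA})$ for all parameter values.

We reduce the bias of the plug-in estimator with a deconvolution kernel \cite{SC}. Fix a smooth, even, real function $\chi$ that is supported in the unit ball of $\R^R$ and has $\chi(0)=1$. Put $\Lambda=\frac18\log(eK)$ and $\delta=(n\Lambda)^{-1/2}$. Let $\kappa$ and $\tilde\kappa$ be the Schwartz functions with Fourier transforms $\chi(\delta\omega)$ and $\chi(\delta\omega)e^{|\omega|^2/(2n)}$. Define
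\[
G=F*\tilde\kappa,\qquad\hat\mu_k=G\bigl((\bar L_{k,a})_{a\in\cA}\bigr),\qquad\hat\psi=\Psi(\hat\mu).
\]
Convolving $\tilde\kappa$ with the $N(0,I/n)$ density gives $\kappa$, and $\int\kappa=1$. So the errors $\xi_k=\hat\mu_k-\mu_k(a^*)$ satisfy
\[
|E\xi_k|\le\|F*\kappa-F\|_\infty\le C\int|z|\,|\kappa(z)|\,dz\le C\delta .
\]
After rescaling, $\tilde\kappa$ has Fourier transform $\chi(\omega)e^{\Lambda|\omega|^2/2}$. Bounding its derivatives up to order $R+1$ gives $\|\tilde\kappa\|_1\le C(1+\Lambda)^{R+1}e^{\Lambda/2}\le CK^{1/8}$. Thus $G$ is $CK^{1/8}$-Lipschitz. By \eqref{eq:grad} and the Gaussian Poincar\'e inequality,
\[
\operatorname{Var}\hat\psi\le CK^{1/4}/n .
\]

For the bias, note that $E\hat\psi=E\,h(\mu^*+\xi+W)$, with $W$ independent of $\xi$, and that the $\xi_k$ are independent. The Lipschitz bound gives $|\xi_k|\le CK^{1/8}n^{-1/2}(1+|V_k|)$, where $V_k$ is standard normal in $\R^R$. Our initial assumption makes $K^{1/4}/n$ small, so $E(\xi_k^2e^{\xi_k^2/2})\le CK^{1/4}/n$.

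Let $\xi_k'$ be an independent copy of $\xi_k$. Use $e^x\le1+x+x^2e^{|x|}/2$ and $|\xi_k\xi_k'|\le(\xi_k^2+\xi_k'^2)/2$. The $\chi^2$ divergence of the law of $\xi_k+W_k$ from $N(0,1)$ is then
\[
Ee^{\xi_k\xi_k'}-1\le(E\xi_k)^2+\tfrac12\{E(\xi_k^2e^{\xi_k^2/2})\}^2\le C(\delta^2+K^{1/2}/n^2).
\]
Kullback--Leibler divergence is additive over $k$ and is bounded by $\chi^2$ divergence. By Pinsker's inequality, the squared bias is at most the sum of these bounds. Altogether,
\[
E\{\hat\psi-\psi(a^*)\}^2\le C\Bigl\{\frac{K}{n\log(eK)}+\frac{K^{3/2}}{n^2}+\frac{K^{1/4}}n\Bigr\}.
\]
Since $n\ge K/\log(eK)$, the last two terms are at most a constant multiple of the first. This completes the proof of Theorem \ref{thm:est}.\qed

\subsection{Proof of Corollary \ref{cor:price}}
If $\aff(\cA)$ omits a treatment, part (ii) gives the error $1/4$. Otherwise $\Sigma$ is invertible, and the trace identity of optimal design \cite{KW} gives
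\[
\sum_{a\in\cA}n_a\tau(a)=\operatorname{tr}(\Sigma^{-1}\Sigma)=m+1 .
\]
So some treatment has $\tau\ge(m+1)/N$. In a balanced full factorial design, every treatment has $\tau=(m+1)/N$, up to rounding of the arm sizes. Part (i), whose lower bound increases in $\tau$, now proves the first statement.

Suppose that the partition is known, and use the two original arms with $\lfloor N/2\rfloor$ individuals each. Estimate $\mu_k(a^*)$ by the sample mean in the arm whose component $c_k$ agrees with $a^*$. Appendix \ref{app:up} then applies with $\tau=1/\lfloor N/2\rfloor$.

Conversely, in any design some level $b$ of $a_1$ is given to at most $N/2$ individuals. Take $K=1$, $\mu_1(a)=tI(a_1=b)$, $h=I(l_1>0)$ and a target with $a_1^*=b$. The data are no more informative than one $N(t,2/N)$ observation, and $\psi(a^*)=\Phi(t)$. The bound \eqref{eq:vt} with $\tau=2/N$ and $\sigma^2=\sqrt\tau$ completes the proof.\qed

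\section{Covariates that respond to several components}\label{app:d}

The $Z_k$ partition of \cite{S20} fails when two components act directly on the same covariate. The construction in Lemma \ref{lem:rev} also gives the price of this failure.

\begin{corollary}
Let $1\le d\le m$ and $M=\sum_{i=1}^d\binom mi$. Modify condition 2 so that each factor may depend on an unknown set of at most $d$ components. Suppose that the order is unknown and that there are $p\ge M$ real-valued covariates per visit. Then $\psi(a^*)$ is identified if and only if every polynomial of degree at most $d$ that vanishes on $\cA$ also vanishes at $a^*$. The least number of arms that identifies all separable effects is $M+1$.
\end{corollary}
\begin{proof}
The hazards and the log densities $\log f_a$ are polynomials of degree at most $d$ in $a$. Applying the condition to the difference between two systems proves sufficiency.

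For necessity, let $\phi$ be such a polynomial that vanishes on $\cA$ but not at $a^*$. On $\{0,1\}^m$ it is a sum of at most $M$ functions $\theta_i$, each of which depends on at most $d$ components. Apply Lemma \ref{lem:rev} to a large multiple of $\phi$, as in Appendix \ref{app:non}.

Finally, these polynomials form a space of dimension $M+1$ on $\{0,1\}^m$. With fewer than $M+1$ arms, a nonzero member vanishes on the design. The $M+1$ treatments with at most $d$ components equal to one determine every member.
\end{proof}

\end{document}
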